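\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\f}[1]{\mathit{#1}}
\newcommand{\mass}{\operatorname{mass}}

\title{Disjoint-Access-Parallel $k$-Word LL/SC, for Fixed $k$,\\
with Worst-Case Complexity\\ Polylogarithmic in the Number of Operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a deterministic, linearizable implementation of $k$-word load-linked/store-conditional (LL/SC) from single-word compare\&swap (CAS), for any fixed $k$, that is disjoint-access-parallel and remains fast under arbitrary contention.
Let $N$ be a bound, given in advance, on the number of processes and the number of SC operations.
Words have $\Theta(\log N)$ bits.
Under every schedule, each SC finishes within $O(\log^{c}N)$ of its own steps, where $c$ depends only on $k$.
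Two operations interfere at a memory word only if they are joined by a chain of at most $c$ conflicts.
An LL performs $O(1)$ reads and no writes, and an SC with no competitors takes $O(1)$ steps.
The same bounds hold for $k$-word CAS operations in which each new value differs from the expected one.
For $n$ processes and polynomially many operations, the step bound is polylogarithmic in $n$.
Earlier deterministic disjoint-access-parallel implementations have step bounds that are at least linear in the contention.
Our implementation thins out competing operations by a local, asynchronous form of degree splitting.
\end{abstract}

\section{Introduction}

An update to a linked data structure usually has to gain control of several adjacent nodes at once, while the hardware offers atomic instructions on one word at a time.
A standard way to bridge this gap is to flag the nodes one by one with a descriptor that lets other processes help.
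Shafiei's doubly-linked list \cite{Sha} flags three nodes per update in this way.
The scheme is \emph{disjoint-access-parallel}: updates to unrelated parts of the list do not interfere.
Its weakness is that an attempt can be blocked by another attempt that itself goes on to fail.
Shafiei bounds the resulting amortized cost by a linear function of the number of active cursors, and suggests generalizing the scheme to other data structures.

The general task is to implement a $k$-word store-conditional (SC), which atomically changes $k$ locations unless one of them has been updated since the caller read it \cite{IR}.
Here the weakness is easy to see.
Suppose $d$ operations want the pairs $(u,v_1),\dots,(u,v_d)$.
One of them flags $u$ and the others help it.
Just before they flag its second location, an outside operation changes that location, and the remaining $d-1$ operations start again.
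This can happen $d$ times without $u$ ever changing.
The usual remedy for such retries is to collect all operations in one shared structure, but that gives up disjoint-access parallelism.

We show that disjoint-access parallelism does not force a cost that is linear in the contention, or even polynomial in it.
For fixed $k$, and executions with at most $N$ processes and $N$ SC operations, our results are as follows.
\begin{itemize}
\item We implement linearizable $k$-word LL/SC deterministically from single-word CAS.
\item Every SC takes a number of steps polylogarithmic in $N$. The bound is worst-case, holds for every schedule and tolerates any number of crashes.
\item Interference between operations extends only a constant distance in the conflict graph. There is no global object.
\item Reading a location takes constant time and does not modify shared memory. An SC with no competitors also takes constant time.
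\end{itemize}
The exponent in the step bound is large and grows with $k$, so the result concerns what is possible and is not a proposal for practice.

The main idea is to select, among competing operations, a few that are representative of the others at \emph{all} of their locations.
Each operation repeatedly submits a token.
Tokens pass through a sequence of levels, and about half of the contending tokens rise from each level to the next.
A process whose token does not rise helps one that did.
If a location changes and the high tokens that need it become useless, then a proportional number of operations at that location can also return.
This argument fails when a high token uses a lightly contended location, as in the example above, and a separate rule protects such tokens.
Finally, an operation that has waited longer submits its tokens at a higher level, which turns an aggregate bound into a worst-case bound.

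\section{Related Work}

Helping by means of descriptors is due to Turek, Shasha and Prakash \cite{TSP} and Barnes \cite{Bar}.
Israeli and Rappoport \cite{IR} introduced disjoint-access parallelism and gave non-blocking multi-word LL/SC and CAS with this property.
Later work reduced the cost without contention \cite{HFP,GKMZ} and tailored the primitives to linked structures \cite{BER}.
None of these algorithms has a step bound that is sublinear in the contention.

Attiya and Dagan \cite{AD} implemented two-word operations so that only operations within distance $O(\log^* n)$ in the conflict graph delay each other.
They also showed that constant time is impossible in general.
Afek, Merritt, Taubenfeld and Touitou \cite{AMTT} obtained wait-free $k$-word operations with locality $O(\log^* n)$, for fixed $k$.
Their step bound is a function of the contention within that distance.
Attiya and Hillel \cite{AH} achieved locality $O(k)$, assuming a two-word CAS instruction.
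These results control how far delays spread, but not the delay among many operations that are close to each other.

Sublinear bounds are known with randomization against an oblivious scheduler.
Giakkoupis, Giv and Woelfel \cite{GGW} implemented two-word CAS in $O(\log n)$ expected amortized steps, and Bencivenga, Giakkoupis and Woelfel \cite{BGW} improved this to $O(\log\log n)$.
The randomized wait-free locks of Ben-David and Blelloch \cite{BB} take expected time polynomial in the contention on a lock.
Our bound is larger than those of \cite{GGW,BGW}, but it is deterministic, holds for each operation, and covers every fixed $k$.
Like the polylogarithmic snapshots of Aspnes, Attiya, Censor-Hillel and Ellen \cite{AACE}, our implementation is for a bounded number of operations.

We use several known techniques.
Lemma~\ref{rank} is an idempotent form of the ordering trees of \cite{ADT,ERW,NR}.
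Our mechanism for transactions with bounded contention combines helping, Lynch's acquisition of resources in order of colour \cite{Lyn}, and Linial's colour reduction \cite{Lin}.
Symmetry breaking was used for multi-word operations in \cite{AD,AMTT}, and a wait-free form of Linial's reduction appears in \cite{BFLOR}.
Repeated degree splitting is a standard way to compute matchings in synchronous models \cite{IS,HKP,FGK}.
Our contribution is a way to make it work when operations arrive at any time, processes stall, and the selected operations can be invalidated before they take effect.

\section{The Sequential Specification}

A \emph{$k$-word LL/SC object} consists of a set of locations.
Each location $x$ has a value and a set $\f{linked}(x)$ of processes, which is initially empty.
A process $p$ may perform the following operations.
\begin{itemize}
\item LL$(x)$ adds $p$ to $\f{linked}(x)$ and returns the value of $x$.
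\item VL$(x)$ returns whether $p\in\f{linked}(x)$.
\item SC$(x_1,\dots,x_k;a_1,\dots,a_k)$ takes distinct locations. If $p\in\f{linked}(x_j)$ for all $j$, it sets each $x_j$ to $a_j$, empties each $\f{linked}(x_j)$ and returns true. Otherwise it changes nothing and returns false.
\end{itemize}
A process applies VL and SC only to locations on which it has previously performed LL.
An SC on fewer than $k$ locations can be padded with private ones.
An SC never fails spuriously.
Each successful SC starts a new \emph{version} of each of its locations.
Two SCs are \emph{competitors} if, for some common location, their latest preceding LLs saw the same version.

There are $n$ asynchronous processes, any of which may crash.
A \emph{step} is a read, write or CAS of one shared word.
We are given a bound $N\ge n$ on the number of SCs in an execution.
A word has $\Theta(\log N)$ bits and can hold a value or a pointer.
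As in \cite{Sha}, processes can allocate records, and a record is not reused while it is reachable.

Two operations \emph{conflict} if they have a location in common.
An implementation is \emph{$d$-local} if the following holds whenever two operations access the same word and at least one of the accesses is a write or CAS.
The two operations are joined by a path of at most $d$ conflicts, and every operation on the path overlaps one of the two in time.
This is disjoint-access parallelism \cite{IR} with a bound on the length of the path, in the spirit of the local contention of \cite{AMTT}.

\begin{theorem}\label{main}
For each fixed $k\ge2$ there is a constant $c=k^{O(1)}$ such that, for all $N\ge n\ge2$, there is a deterministic implementation of $k$-word LL/SC for $n$ processes with the following properties in every execution with at most $N$ SCs.
\begin{enumerate}
\item It is linearizable and $c$-local.
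\item Each LL and VL takes $O(1)$ steps, all of which are reads.
\item Each SC takes $O(\log^c N)$ steps, and an SC with no competitors takes $O(1)$ steps.
\end{enumerate}
\end{theorem}

Linearizability is meant in the usual sense \cite{HW}.
Constants hidden in step bounds depend only on $k$.

\begin{corollary}
For fixed $k$ and at most $N$ updates, the same bounds hold for a memory with reads and $k$-word CAS operations in which every new value differs from the corresponding expected value.
\end{corollary}
\begin{proof}
A read is an LL.
A $k$-word CAS performs LL on each location, and returns false if it sees an unexpected value.
Otherwise it returns the result of an SC.
If this SC fails, some location was the target of a successful SC after our LL of it.
The first such SC changed it away from the expected value, so the failed CAS can be linearized just after that change.
\end{proof}

\section{The Implementation}

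We use $L$ levels, numbered from $0$.
Let $\lambda$ be the least power of two that is at least $12kL$, and let
\[
D=\lambda,\qquad g=\lambda^2,\qquad K=\lambda^3,\qquad G=\lambda^6,\qquad Q=\lambda^8 .
\]
Choose the least $L\ge 2$ with $2^{L-1}>QN$.
Then $L=O(\log N)$.

Each version of a location $x$ is represented by a \emph{Node}, and a word $\f{cur}[x]$ points to a recent Node of $x$.
An SC creates a \emph{Request}, which \emph{names} the $k$ Nodes that its LLs found and provides a new Node for each.
Some Requests become \emph{winners}, and no two winners name the same Node.
The central routine, claim$(e)$, returns a winner that shares a Node with the Request $e$, possibly $e$ itself.
The SC makes that winner take effect and then returns.

A Request has two mutable fields: $\f{mode}$, initially null, and $\f{done}$, initially false.
A Node $v$ has an immutable field $\f{val}$ and the following fields, all initially null or empty.
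\begin{itemize}
\item $\f{first}$ is the first Request to reach $v$, and $\f{owner}$ is the winner that is replacing $v$.
\item $\f{status}$ records a winner that names $v$, if that winner was chosen under contention.
\item For each level $i$, there is a $\f{counter}[i]$ that assigns ranks, an array $\f{front}[i][1..G]$, and an array $\f{group}[i][1,2,\dots]$ of stacks.
\end{itemize}
We call the $\f{status}$ fields and the entries of the $\f{group}$ arrays \emph{cells}.
A stack is an immutable list, and each change to it installs a fresh header that records its height.
Large arrays are binary tries whose vertices are installed by CAS when they are first needed for a write or CAS.
So a Node is created in $O(1)$ steps, and an array access takes $O(\log N)$ steps.

A \emph{Token} has three immutable fields: its Request $\f{req}$, its $\f{level}$, and a unique $\f{id}$ of $O(\log N)$ bits.
The $\f{id}$ consists of the process, the index of its SC, the round number $r$ of line 19, and the level.
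The Nodes of a Token are those named by its Request.
The \emph{mass} of a Token $t$ is $\mass(t)=2^{t.\f{level}}$.
A Token also has fields for its ranks, its colours and its $\f{outcome}$, and a bit $\f{finished}$.
Each of these changes at most once.

\begin{figure}[p]
\small
\begin{verbatim}
    LL(x)                                        (link is private to the process)
 1    u := cur[x];  v := u
 2    if replaced(u) then v := the new Node that u.owner provides for u
 3    link[x] := (u,v);  return v.val
    VL(x)
 4    (u,v) := link[x];  return not replaced(v)
    replaced(v)
 5    w := v.owner;  return (w != null and w.done)

    SC(x_1,...,x_k; a_1,...,a_k)
 6    for each j:  (u_j,v_j) := link[x_j];  CAS(cur[x_j], u_j, v_j)
 7    e := new Request naming v_1,...,v_k, with new Nodes for a_1,...,a_k
 8    w := claim(e)
 9    if not w.done then
10      for each Node v of w:  v.owner := w
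11      w.done := true
12    return (w = e)

    claim(e)
13    for each Node v of e:  CAS(v.first, null, e)
14    m := fast if v.first = e for every Node v of e, and slow otherwise
15    CAS(e.mode, null, m)
16    for each Node v of e:
17      f := v.first;  if f.mode = null then CAS(f.mode, null, slow)
18      if f.mode = fast then return f
19    for r := 0,1,2,...
20      if v.status != null for some Node v of e then return v.status
21      for each Token t in a front of a Node of e:
22        while t != null:  t := run(t).child
23      s := new Token for e with level floor(r/Q)
24      for each Node v of e:
25        t := s;  while t != null:  t := run(t).up[v]

    run(t)
26    if not t.finished then
27      for each Node v of t:
28        q := rank(v.counter[t.level], t.id);  t.rank[v] := q
29        if q <= G then v.front[t.level][q] := t
30      execute(t)
31    return t.outcome

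    execute(t)
32    for each lock z of t, by increasing class (colour t after its last seat):
33      loop
34        h := z
35        if t.finished then return
36        if h = t then exit loop
37        if h != null and not h.finished then execute(h)
38        CAS(z, h, t)
39    CAS(t.outcome, null, decide(t))
40    for each change (cell, old, new) in t.outcome:  CAS(cell, old, new)
41    t.finished := true
\end{verbatim}
\caption{Pseudo-code for $k$-word LL/SC.}\label{code}
\end{figure}

\paragraph{Detailed Description of the Algorithms}
Figure~\ref{code} gives the pseudo-code.
Lines 13--18 of \textbf{claim} form a fast path.
A Request whose $\f{mode}$ becomes fast is a winner.
A Request that finds no fast winner enters the loop at line 19, whose iterations we call \emph{rounds}.
The Token created at line 23 is the \emph{seed} of its round.

The \textbf{run} routine, which any process may apply to any Token $t$, first obtains a rank for $t$ at each of its Nodes.
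At each Node and level, Tokens receive the ranks $1,2,\dots$ in order of arrival (Lemma~\ref{rank}).
Suppose $t$ has level $i$ and its $j$th Node $v$ gives it rank $q$.
Then $v.\f{group}[i][\lceil q/g\rceil]$ is a cell of $t$, in \emph{position} $j$.
If $q\le G$, we say $t$ is \emph{in front} at $v$, and $v.\f{status}$ is also a cell of $t$, in position $k+j$.
A Token that is in front at all its Nodes is a \emph{finalist}.
Each cell is a cell of at most $GL$ Tokens in the whole execution.

Next, run performs one transaction on the cells of $t$.
The function \textbf{decide} computes the outcome of the transaction, including a list of changes to the cells.
It uses the first of the following rules that applies.
\begin{enumerate}
\item \emph{Dead.} Some $\f{status}$ cell of $t$ is non-null. Nothing changes.
\item \emph{Defer.} The Token $t$ is a finalist, and a scan of the fronts of its Nodes finds a Token $b$ with $\mass(b)\ge K\mass(t)$ whose lineage (defined below) is not over. Nothing changes. We fix one such $b$ and call it the \emph{blocker} of $t$.
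\item \emph{Win.} The Token $t$ is a finalist. Its Request becomes a winner and is stored in all $k$ $\f{status}$ cells.
\item \emph{Rise.} The total height of the $k$ stacks of $t$ is less than $D$. A new Token for the same Request, one level higher, is pushed on all $k$ stacks. It is the $\f{child}$ of $t$, and $t$ is its \emph{parent}. For each Node $v$ of $t$, $\f{up}[v]$ is this child.
\item \emph{Yield.} Each non-empty stack of $t$ is popped, and $\f{up}[v]$ is the Token popped at $v$.
\end{enumerate}
The fields $\f{child}$ and $\f{up}[v]$ of the outcome are null unless set above.
A Token is \emph{decided} when a CAS at line 39 sets its outcome.
Its child, if any, is considered to be created at that moment.
The \emph{lineage} of $b$ consists of $b$, its child, that child's child, and so on.
It is \emph{over} once one of these Tokens has an outcome other than rise.
This can be tested by reading the outcomes in order.

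So, in each round, a process first completes the lineages of the Tokens in front at its Nodes.
It then creates a seed and, separately for each of its Nodes $v$, follows the $\f{up}[v]$ pointers from the seed.
Every Token that it meets on this path has $v$ as a Node.

The \textbf{execute} routine makes transactions atomic by means of \emph{locks}.
A lock is a word that is null or points to a Token.
A Token \emph{holds} the lock if it is stored there and is not finished.
Nobody waits for a lock, since a process can finish the holder's transaction itself.
To keep this recursion shallow, the locks are divided into a constant number of ordered \emph{classes}.

Each cell $X$ has $2k$ locks $(X,j)$, called \emph{seats}, where $(X,j)$ has class $j$.
A Token first acquires the seat $(X,j)$ for each of its cells $X$, where $j$ is the position of $X$.
It then obtains a colour.
We use the following fact \cite{Lin}: for any $\delta$ and $m\ge 2$, there are $m$ subsets of a set of size $O(\delta^2\log m)$, none of which is contained in the union of $\delta$ or fewer others.
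Take $\delta=4k^2$, and let $P_0$ be the set of Token ids.
Repeated use of the fact gives palettes $P_0,\dots,P_h$ and sets $S_s(a)\subseteq P_{s+1}$ for $a\in P_s$, with $h=O(\log^*N)$ and $|P_h|=k^{O(1)}$.

The $0$th colour of $t$ is its id.
For $s=0,\dots,h-1$, the process reads the $s$th colour $a$ of $t$.
It then reads all seats of all cells of $t$, and the $s$th colours of the at most $\delta$ Tokens it finds there.
It picks an element of $S_s(a)$ that lies outside $S_s(a')$ for every non-null colour $a'\ne a$ that it read.
It tries to install this element as the $(s+1)$th colour of $t$ by a CAS from null.

Let $a$ be the final colour of $t$.
For each of its cells $X$, in position $j$ say, $t$ now acquires the locks
\[
\bigl(X,\{(a,j),(a',j')\}\bigr)\qquad\text{for all } a'\in P_h\setminus\{a\}\text{ and }1\le j'\le 2k .
\]
The class of such a lock is its second component.
These classes come after the seat classes, in an arbitrary fixed order, and $t$ acquires its locks in order of class.
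Each Token has at most one lock of each class.
Let $\gamma=k^{O(1)}$ be the number of classes.

\section{Correctness Proof}

The proof has three parts.
Until Lemma~\ref{height}, we consider only executions with at most $N$ SCs in which all Tokens have level less than $L$.
That lemma shows that the first condition implies the second.

\paragraph{Part 1: Ranks and Transactions}

\begin{lemma}\label{rank}
A counter can be implemented so that each call to rank takes $O(\log^2N)$ steps and the following holds.
There is a sequence of distinct ids that grows only at its end.
An id is appended after the first call for it begins and before any call for it returns.
Every call returns the position of its id in the sequence.
\end{lemma}
\begin{proof}
Use a binary trie on the ids.
A leaf holds a bit, and represents the sequence consisting of its id if the bit is set and the empty sequence otherwise.
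An internal vertex points to an immutable list of pairs $(a_0,b_0)=(0,0),(a_1,b_1),\dots$, stored as a persistent balanced tree.
Its sequence consists, for $s=1,2,\dots$, of entries $a_{s-1}+1,\dots,a_s$ of the left child's sequence followed by entries $b_{s-1}+1,\dots,b_s$ of the right child's.

To \emph{refresh} a vertex, a process reads its pointer and then the lengths of its children's sequences.
If this pair is new, it tries to install the extended list by CAS.
The pairs are non-decreasing, because a successful refresh reads the children after the previous list was installed.

A call sets the bit of its leaf and refreshes each ancestor twice, from the bottom up.
If both refreshes of a vertex have a failed CAS, the refresh that defeated the second one read the pointer, and hence the children, after the first one began.
So in every case the id is now in the sequence of the vertex.
Position $q$ in the left child becomes $q+b_{s-1}$, where $s$ is least with $a_s\ge q$.
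Position $q$ in the right child becomes $a_s+q$, where $s$ is least with $b_s\ge q$.
The lists have length $N^{O(1)}$, so each of the $O(\log N)$ vertices costs $O(\log N)$ steps.
\end{proof}

A recursive call to execute is made only for a Token that is already in a lock.
Hence a Token has all its ranks, and has been written to the appropriate fronts, before it acquires its first lock.

\begin{lemma}\label{locks}
A Token is removed from a lock only after it is finished, and is never stored in the same lock twice.
Recursive calls at line 37 are nested at most $\gamma$ deep, and each call to run takes $O(\log^{O(\gamma)}N)$ steps.
\end{lemma}
\begin{proof}
A call execute$(h)$ returns only when $h$ is finished, so line 38 removes only finished Tokens.
Consider the first time that a Token $t$ is stored in a lock for the second time, replacing $h$.
The only period in which that lock contained $h$ began after $t$ was removed.
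So $t$ was finished when the process read $h$ at line 34, and the process would have returned at line 35.

Suppose execute$(h)$ is called because $h$ is in a lock $z$.
Then $h$ has been stored in all its locks whose class is at most that of $z$, and it stays in them until it is finished.
So this call can recurse only at a lock of larger class.
This bounds the depth.

A lock changes at most $GL$ times, and it changes during each complete iteration of lines 33--38.
So each call to execute makes $O(GL)$ such iterations, and run causes $O((GL)^\gamma)$ calls to execute.
Ranking, colouring, array accesses and decide each take $O(\log^{O(1)}N)$ steps.
\end{proof}

\begin{lemma}\label{mutex}
Two Tokens with a common cell never hold all their locks at the same time.
\end{lemma}
\begin{proof}
Suppose $t$ and $t'$ do, and let $X$ be a common cell, in positions $j$ and $j'$.
We show by induction on $s$ that their $s$th colours differ.
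This is true for $s=0$.
Say that a Token obtains its $0$th colour when it acquires its last seat.
Assume without loss of generality that $t$ obtained its $s$th colour $a$ after $t'$ obtained its $s$th colour $a'\neq a$.
The process that installed the next colour of $t$ scanned the seats of $X$ after that, while $t'$ held its seat.
So it read $a'$ and picked a colour outside $S_s(a')$.
The next colour of $t'$ is inside $S_s(a')$.

Thus the final colours $a$ and $a'$ differ.
Both Tokens then hold the lock $(X,\{(a,j),(a',j')\})$, which is impossible.
\end{proof}

The \emph{deciding call} of $t$ is the call to decide whose result is installed in $t.\f{outcome}$.

\begin{lemma}\label{atomic}
If two decided Tokens have a common cell, one of them is finished before the deciding call of the other begins.
Each deciding call reads from each of its cells the value that results from the changes of all previously decided Tokens.
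The changes of a Token have been applied by the time it is finished.
\end{lemma}
\begin{proof}
The process making the deciding call of $t$ has seen $t$ in all its locks, and $t$ cannot finish before it is decided.
So $t$ holds all its locks from the start of that call until it is finished.
The first claim follows from Lemma~\ref{mutex}.

For the others, use induction on the Tokens of a cell in order of decision.
A cell never takes the same value twice.
So the first CAS at line 40 for each change succeeds, and later ones fail.
This first CAS precedes line 41.
\end{proof}

\paragraph{Part 2: Linearizability}

\begin{lemma}\label{winners}
No two winners name the same Node.
If claim$(e)$ returns $w$, then $w$ is a winner that shares a Node with $e$.
\end{lemma}
\begin{proof}
A fast winner $f$ is in the $\f{first}$ field of all its Nodes.
Any other Request that names one of these Nodes is therefore not fast.
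Nor can it reach line 19, since it would first have to see that $f.\f{mode}$ is slow.
A Token that wins finds all $k$ of its $\f{status}$ cells null and fills them.
By Lemma~\ref{atomic}, two such Tokens have no common Node.
The second claim follows from lines 18 and 20.
\end{proof}

A winner $w$ \emph{takes effect} when $w.\f{done}$ is first set.
At that moment the $\f{owner}$ of each of its Nodes is $w$, and we say that each is \emph{replaced} by the corresponding new Node.
The \emph{current} Node of $x$ is found by following replacements from the initial Node of $x$.

\begin{lemma}\label{lin}
The implementation is linearizable.
\end{lemma}
\begin{proof}
We show by induction on the execution that
\begin{itemize}
\item[(i)] $\f{cur}[x]$ is the current Node of $x$ or its predecessor, and
\item[(ii)] the Node $v$ chosen by an LL is current at some time during the LL.
\end{itemize}
By (ii), line 6 can only move $\f{cur}[x]$ from a replaced Node to its replacement.
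It ensures that $\f{cur}[x]$ has reached $v$ before any Request names $v$, and hence before $v$ is replaced.
This gives (i).

For (ii), if replaced$(u)$ returns false, then $u$ was current at line 1.
Otherwise, by (i), the replacement of $u$ was either current at line 1 or became current before line 2 ended.

Linearize each LL at the time given by (ii), and each winner's SC when it takes effect.
The latter time lies within the SC: by Lemma~\ref{winners}, if its call to claim returns then it returns the SC's own Request, whose $\f{done}$ field is set before line 12.
The Nodes of a winner have been current and no other winner names them, so they are all current just before it takes effect.
Thus $p\in\f{linked}(x)$ exactly when the Node chosen by the last LL$(x)$ of $p$ is current, and these SCs correctly succeed.

An SC that returns false has seen a different winner with one of its Nodes take effect.
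By Lemma~\ref{winners} it never becomes a winner, and we linearize it at its last step.
A VL is linearized at its first step if it returns true, and at its last step otherwise.
\end{proof}

\paragraph{Part 3: Locality}

\begin{lemma}\label{local}
The implementation is $(2\gamma+3)$-local.
\end{lemma}
\begin{proof}
The word $\f{cur}[x]$ and the Nodes of $x$, with their counters, fronts, cells and locks, \emph{belong} to $x$.
A Request, its Tokens and their outcomes belong to its SC.
Say that an operation is \emph{near} an operation $A$ if it is joined to $A$ by a path of at most $\gamma+1$ conflicts, all of whose operations overlap $A$.

An SC does not return until its $\f{mode}$ is set and all its Tokens are finished, since line 25 runs the whole lineage of each seed.
If it is a winner, it also does not return until its $\f{done}$ field is set.
So the tests at lines 9, 17, 26 and 37 ensure that $A$ helps only SCs that overlap it.
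Those helped at lines 9, 17 and 26 conflict with $A$.
Each level of recursion at line 37 adds one conflict.
By Lemma~\ref{locks}, every SC that $A$ helps is near $A$.

It follows that each word to which $A$ applies a write or CAS, including a word that it initializes, belongs to an SC near $A$ or to a location of one.
Each word that an operation $B$ accesses belongs to a location of an operation near $B$, or to an SC that has such a location.
If these are the same word, some operation near $A$ equals or conflicts with some operation near $B$.
\end{proof}

\section{Worst-Case Analysis}

Fix a finite execution.
We bound the total mass $F$ of all Tokens created in it.
Since an SC doubles the mass of its seeds every $Q$ rounds, this also bounds the number of rounds of each SC.

For a Request $e$ that has a seed, let $\omega(e)$ be the mass of its last seed.
Let $\Omega=\sum_e\omega(e)$.
For a Node $v$, let $F(v)$ and $\Omega(v)$ be the contributions to $F$ and $\Omega$ of the Requests that name $v$.
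Then
\[
\sum_v F(v)=kF\qquad\text{and}\qquad\sum_v\Omega(v)=k\Omega .
\]
A Token is \emph{terminal} if it is undecided at the end of the execution or its outcome is dead, defer or win.
Let $T$ be the total mass of the terminal Tokens.
We first show that rising and yielding lose very little mass.

\begin{lemma}\label{flow}
Every stack has height at most $D$, and $F\le 2LT$.
\end{lemma}
\begin{proof}
The first claim follows from the rule for rising.
Fix a level $i$, and suppose that $R_i$ Tokens of this level rise and $Y_i$ yield.
Consider the potential $\sum d(d+1)/2$, where the sum is over the heights $d$ of all stacks of level $i$.
By Lemma~\ref{atomic}, we may apply the transactions one at a time in order of decision.
A rise increases the potential by less than $D+k$, and a yield decreases it by at least $D$.
The potential starts at $0$ and is never negative, so $Y_i\le(1+k/D)R_i$.

Let $F_i$ and $T_i$ be the contributions of level $i$ to $F$ and $T$, with $F_L=0$.
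Since $F_{i+1}\ge2^{i+1}R_i$,
\[
F_i=T_i+2^i(R_i+Y_i)\le T_i+\Bigl(1+\frac{k}{2D}\Bigr)F_{i+1}.
\]
Hence $F_i\le(1+k/(2D))^L\,T\le2T$ for each $i$.
\end{proof}

We \emph{blame} each terminal Token $z$ on one of its Nodes.
\begin{itemize}
\item If $z$ is dead, we blame a Node whose $\f{status}$ it found non-null.
\item If $z$ defers, we blame the Node at which it found its blocker.
\item If $z$ is undecided and has a parent, we blame a Node at which the parent is not in front. There is one, because a Token that rises is not a finalist.
\item If $z$ wins or is an undecided seed, we blame any of its Nodes.
\end{itemize}
Let $T(v)$ be the total mass blamed on $v$.
Let $M(v)$ be the largest mass of a Token blamed on $v$ that is not a seed, or $0$ if there is none.

The next lemma makes precise the sense in which Tokens are representative at each Node.

\begin{lemma}\label{node}
For every Node $v$,
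\[
T(v)\le(GL+1)\,\Omega(v)+\Bigl(\frac Dg+\frac gK\Bigr)F(v)+D\,M(v).
\]
\end{lemma}
\begin{proof}
The $\f{up}[v]$ pointers form a forest on the Tokens that have $v$ as a Node, and each terminal Token among them is a root.
A seed has no incoming pointer.
Any other Token $y$ has one from its parent.
It also has one from the Token that popped it from the stack at $v$, if there is such a Token, and we call that Token the \emph{backer} of $y$.
The parent and the backer have mass $\mass(y)/2$, and their ranks at $v$ lie in the same group.
If $y$ has no backer, give it a \emph{hole} of mass $\mass(y)/2$.
Then the mass of any Token equals the total mass of the seeds and holes in its subtree.

We bound this total over the disjoint trees whose roots are blamed on $v$.
By line 25, a round cannot end until the root of the tree containing its seed is finished.

\smallskip\noindent\emph{Holes.}
A hole of mass $2^i$ corresponds to a Token that remains on a stack of level $i$ at $v$.
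If $n_i$ Tokens of level $i$ have $v$ as a Node, they use at most $1+n_i/g$ groups.
Each stack holds at most $D$ Tokens.
In our trees, every hole has mass less than $M(v)$.
So their total mass is at most
\[
\sum_{i:\,2^i<M(v)}2^iD\Bigl(1+\frac{n_i}{g}\Bigr)\le D\,M(v)+\frac Dg F(v).
\]

\smallskip\noindent\emph{Seeds whose root does not defer.}
If the root is undecided, the seed's round has not ended.
If the root is dead or wins, then $v.\f{status}$ is non-null by the time the round ends, so claim creates no further seed.
In both cases the seed is the last one of its Request.
These seeds have total mass at most $\Omega(v)$.

\smallskip\noindent\emph{Seeds whose root defers.}
Fix a Token $b$ in front at $v$, and consider the trees whose roots are blamed on $v$ and have blocker $b$.
Let $\tau$ be the time at which the lineage of $b$ becomes over, or the end of the execution if it never does.
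Call a Token \emph{early} if it is created by time $\tau$, and \emph{late} otherwise.
The roots of these trees are early.

Each Request has at most one early seed in these trees.
Indeed, a round with a seed in one of them ends only after the root is decided, and so after $b$ is written to the front of $v$.
Any later round completes the lineage of $b$ at line 22 before creating its seed.
So the early seeds have total mass at most $\Omega(v)$.

Each late seed lies in the subtree of a late Token $y'$ whose $\f{up}[v]$ pointer leads to an early Token $y$.
The parent of $y$ received its rank by time $\tau$, so $y'$ is the backer of $y$.
Let $q$ be the length, at time $\tau$, of the sequence of $v$'s counter for the level of $y'$.
By Lemma~\ref{rank}, the parent of $y$ has rank at most $q$, and $y'$ has rank greater than $q$.
They are in the same group, so this is the group that contains both $q$ and $q+1$.
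Hence there are at most $g$ such Tokens $y'$ of each level.
Each has mass at most $\mass(b)/(2K)$.
Summing over the levels, the late seeds have total mass at most $g\mass(b)/K$.

There are at most $GL$ choices of $b$, and their total mass is at most $F(v)$.
So the seeds whose roots defer have total mass at most $GL\,\Omega(v)+(g/K)F(v)$.
Adding the three bounds proves the lemma.
\end{proof}

The term $M(v)$ can be large even if few Requests name $v$.
The rule for deferring is there to control it.

\begin{lemma}\label{peak}
$\displaystyle\sum_v M(v)\le\frac{kF}{K}+kK\Bigl(\Omega+\frac{2kF}{G}\Bigr)$.
\end{lemma}
\begin{proof}
If the parent of a Token $z$ is not in front at its Node $u$, then more than $G$ Tokens of the parent's level have $u$ as a Node.
In that case,
\begin{equation}\label{sat}
\mass(z)\le 2F(u)/G .
\end{equation}

We claim that, for each $v$, either $M(v)\le F(v)/K$, or $v$ is a Node of a winning Token $w$ with $M(v)\le K\mass(w)$.
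Suppose $M(v)>0$.
Let $z$ be a Token that attains $M(v)$, and let $y$ be its parent.

If $z$ wins, take $w=z$.
If $z$ defers, its blocker shows that $F(v)\ge K\mass(z)$.
If $y$ is not in front at $v$, the first alternative follows from \eqref{sat}, since $G\ge2K$.
This covers the case that $z$ is undecided.

In the remaining case, $z$ is dead and $y$ is in front at $v$.
Let $w$ be the winning Token that filled $v.\f{status}$.
This cell is a cell of $y$, and $y$ found it null because $y$ rose.
By Lemma~\ref{atomic}, $y$ was finished before the deciding call of $w$ began.
So that call saw $y$ in the front of $v$.
On the other hand, $z$ found the cell non-null, so $z$ was decided after $w$.
Thus the lineage of $y$ was not over during the deciding call of $w$.
Since $w$ did not defer, $\mass(y)<K\mass(w)$.
Both sides are powers of two, so $\mass(z)=2\mass(y)\le K\mass(w)$.
This proves the claim.

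A winning Token that is a seed of $e$ has mass at most $\omega(e)$.
Any other winning Token satisfies \eqref{sat} for one of its Nodes $u$.
Distinct winning Tokens have no common Node, so their total mass is at most $\Omega+2kF/G$.
Each has $k$ Nodes, and summing the claim over $v$ gives the lemma.
\end{proof}

\begin{lemma}\label{total}
$F\le QN$.
\end{lemma}
\begin{proof}
Sum Lemma~\ref{node} over all Nodes and apply Lemma~\ref{peak}:
\[
T\le k\,(GL+1+DK)\,\Omega+\Bigl(\frac{kD}{g}+\frac{kg}{K}+\frac{kD}{K}+\frac{2k^2DK}{G}\Bigr)F .
\]
The coefficient of $\Omega$ is at most $2kGL$.
The coefficient of $F$ is
\[
\frac{2k}{\lambda}+\frac{k+2k^2}{\lambda^2}\le\frac{3k}{\lambda}\le\frac1{4L}.
\]
By Lemma~\ref{flow}, $F\le4kGL^2\,\Omega+F/2$.
Therefore
\[
F\le 8kGL^2\,\Omega\le Q\Omega/2 .
\]

A Request $e$ has $Q$ seeds of each mass $1,2,4,\dots,\omega(e)/2$, and these have total mass $Q(\omega(e)-1)$.
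There are at most $N$ Requests, so $F\ge Q(\Omega-N)$.
Together the two inequalities give $\Omega\le2N$, and hence $F\le QN$.
\end{proof}

\begin{lemma}\label{height}
In an execution with at most $N$ SCs, no Token has level $L-1$ or more.
\end{lemma}
\begin{proof}
Otherwise, consider the shortest prefix in which such a Token is created.
Levels increase by at most one from a parent to its child, and from one seed of a Request to the next.
So this Token has level exactly $L-1$, and all the preceding lemmas apply to the prefix.
By Lemma~\ref{total}, $2^{L-1}\le F\le QN$, which contradicts the choice of $L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By Lemma~\ref{height}, Lemmas~\ref{lin} and~\ref{local} apply to every execution with at most $N$ SCs.
They give the first claim.
The second follows from lines 1--5.

An SC with no competitors is first at all its Nodes, and no other process sets its $\f{mode}$.
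Its call to claim returns at line 18, so it takes $O(1)$ steps.
In general, Lemma~\ref{height} implies that an SC performs at most $QL$ rounds.
A round reads $kGL$ entries of fronts and makes at most $kGL^2+kL$ calls to run, because each $\f{child}$ or $\f{up}$ pointer leads to a higher level.
By Lemma~\ref{locks}, the SC takes $O(\log^{O(\gamma)}N)$ steps, and $\gamma=k^{O(1)}$.
\end{proof}

\section{Conclusion}

For fixed $k$, multi-word synchronization can be deterministic and local while costing each operation only polylogarithmically many steps in $N$, however many others contend with it.
In a data structure built on this primitive, an update is never forced to retry by an attempt that itself failed.
It may still have to retry when one of its locations really changes.

Three questions remain.
First, our bound depends on the number of operations, and we do not know whether a local implementation can achieve a bound polylogarithmic in $n$ in executions of unbounded length.
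Second, our exponent grows with $k$.
This growth comes only from the execute routine, since the number of rounds is polynomial in $k$ and $\log N$.
Third, we have not treated CAS operations that compare a word without changing it.
Arbitrarily many of those can succeed on the same version of a location, so they cannot be thinned out in the same way.

\end{document}
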